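# The Price of Linear Typing for Multilinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giusti and Pagani express JAX Autodiff in λLL, a linear λ-calculus with real numbers, at no asymptotic cost in flops. The types of λLL can also certify that a program is linear in each of $d$ arguments. We determine the worst-case cost of this certificate, up to constants in the exponent, for λLL extended with vectors of unbounded dimension and unit-cost sum, scaling and inner product.

A set-multilinear circuit of size $s$ has a linearly typed equivalent of cost $s^{O(\log d)}$. This is optimal: for explicit circuits of size $O(d^4)$, every linearly typed equivalent costs $d^{\Omega(\log d)}$ under every reduction strategy. For arbitrary circuits with smooth primitives computing multilinear maps, the overhead is $2^{\Theta(d)}$. Both lower bounds also hold in unextended λLL under call-by-value, when vectors are functions and the inner product is given by an integration functional passed as an argument.

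## 1 Introduction

Take a program whose result depends linearly on each of $d$ vector arguments. Determinants, tensor contractions and higher derivatives are examples. Linear logic [Gir87] offers a type for such a program,
$$A_1\multimap\cdots\multimap A_d\multimap \mathbb R ,$$
and a term of this type is multilinear by construction. It is natural to ask whether the *efficient* multilinear programs have this type, possibly after being rewritten.

For $d=1$ they do, and automatic differentiation exploits this fact. Radul et al. [RPF+23] design a type system that certifies the linearity of tangent computations, and they transpose the certified programs at equal cost. Their multiplication is linear in one operand only, and they leave multilinearity to future research [RPF+23, §4.1.3]. Giusti and Pagani [GP25] embed that system into a calculus λLL based on linear logic. There, addition has type $\mathbb R\,\&\,\mathbb R\multimap\mathbb R$, multiplication has the bilinear type $\mathbb R\multimap\mathbb R\multimap\mathbb R$, and a tangent is shared by additive contraction. So λLL is a ready-made language for multilinear programs, with a cost model.

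We show that additive contraction, which expresses all the sharing needed for one linear argument, falls far short for many. We work mainly in $\lambda\mathrm{LL}^{\mathbb V}$, which adds a type of vectors of unbounded dimension with unit-cost sum, scaling and inner product.

**The price of sharing.** Identifying the repeated subexpressions of a linearly typed formula gives a *set-multilinear circuit*. Unfolding such a circuit carefully gives a linear program of cost $s^{O(\log d)}$, where $s$ is its size (Theorem 13). Our main result is that nothing in linear logic improves on this bound in the worst case. For explicit circuits of size $O(d^4)$, without constants or subtractions, every equivalent linear program costs $d^{\Omega(\log d)}$ (Theorem 12).

**The price of arity.** Any circuit of size $s$ with smooth primitives that computes a multilinear map has an equivalent linear program of cost $9^d d^{O(1)}s$ (Theorem 14). An exponential factor is necessary. The Gram determinant of $2n$ vectors takes $n^2$ inner products and $O(n^4)$ scalar operations, but a linear program needs $1.88^n$ inner products, even if all other operations are free (Theorem 9).

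These lower bounds allow programs of any size, with any use of higher-order functions and exponentials, and any reduction strategy. Only numeric steps are charged.

The vector type can be removed. Both lower bounds hold for the call-by-value flop count of λLL itself, with functions in place of vectors (Theorem 15). An exponential overhead also occurs at ground types, for a map returning a table of inner products (Theorem 16). We prove no superpolynomial bound for scalar-valued forms on plain tuples of reals.

**Benefits of this work.** Linear typing rejects some algebraically linear programs [RPF+23, §2.2]. Our results show that, in the multilinear case, it can reject every polynomial-cost program for a problem that has one. In particular, an optimiser that must keep its output linearly typed can be superpolynomially worse than plain common subexpression elimination. On the positive side, for each fixed $d$ the discipline of [GP25] costs only a constant factor.

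**Contents of the paper.** Section 2 recalls λLL and isolates the property of typing that we use. Section 3 follows a single monomial through a reduction sequence. Section 4 gives our main tool, a separator theorem for such sequences. Sections 5 and 6 derive the lower bounds, and Section 7 gives the upper bounds. Section 8 removes the vector type. All proofs are in the appendices.

**Related work.** Pippenger [Pip97] separates pure from impure Lisp by a logarithmic factor, for online programs over opaque symbols. Hillerström, Lindley and Longley [HLL20] prove an asymptotic speed-up from control operators for a higher-order search problem. Our bounds are of the same kind, in that the data are accessed through an interface. We know of no earlier superpolynomial separation in evaluation cost caused by linear typing. Akbar Tabatabai and Jalali [AJ26] prove lower bounds on the size of proofs in linear logics. These concern all proofs of a sequent, whereas we fix the function computed and count evaluation steps.

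Set-multilinear circuits go back to Nisan and Wigderson [NW97]. Quasi-polynomial gaps between circuits and *formulas* are known in the monotone setting [SS80] and in the multilinear one [Raz06]. They do not apply to linear programs, which can share results. For instance, iterated matrix multiplication has an obvious linear program of polynomial cost, but no polynomial set-multilinear formula [TLS22]. Exponential bounds for the determinant are known for tensor networks [AKK19], where an execution combines the arguments along one tree. A linear program may use a different tree in every additive branch. On the other hand, these algebraic bounds allow access to all coordinates, so they are incomparable with ours.

Counting the monomials compatible with a balanced set is the classical method for monotone circuits [JS82]. Together with Lemma 6, it already gives an exponential bound on the *total* cost of the Gram determinant. That method also applies to set-multilinear circuits, so it cannot prove Theorem 12 or bound the number of inner products. The new ingredients are the separator theorem and the forms of Section 6. Our upper bounds adapt known techniques: depth reduction [Hya79], extraction of homogeneous components [Str73], and divide-and-conquer over subsets [GS87].

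## 2 Brief summary of λLL

### 2.1 Syntax and Type System

We recall the calculus of [GP25]. Types, patterns and terms are
$$\begin{aligned}
A,B&::=\mathbb R\mid A\multimap B\mid 1\mid A\otimes B\mid\top\mid A\,\&\,B\mid\ !A\\
p,q&::=x\mid\ !x\mid()\mid(p,q)\mid\langle p,q\rangle\\
M,N&::=x\mid c\mid\lambda p.M\mid MN\mid()\mid(M,N)\mid\langle\rangle\mid\langle M,N\rangle\mid\ !M .
\end{aligned}$$
The constants $c$ are the real numerals, the linear operations $\dot+:\mathbb R\,\&\,\mathbb R\multimap\mathbb R$ and $\dot*:\mathbb R\multimap\mathbb R\multimap\mathbb R$, and non-linear primitives such as $f:\ !\mathbb R\,\otimes\,!\mathbb R\multimap\ !\mathbb R$. We assume that the primitives are total, smooth and of bounded arity.

An environment is a set of patterns with distinct variables. A variable occurring as $!x$ in a pattern is *exponential*, and the others are *linear*. The typing rules treat environments as follows.

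- $MN$ and $(M,N)$ divide the environment between their subterms. Only patterns $!x$ may go to both.
- $\langle M,N\rangle$ passes the whole environment to both subterms.
- A pattern $(p,q)$ may be replaced by $p$ and $q$. A pattern $\langle p,q\rangle$ may be replaced by just one of them.
- $!M$ requires an environment of patterns $!x$.
- Patterns $!x$ and $()$ may be discarded. The terms $\langle\rangle$ and $0$ are typable in any environment.

Reduction is allowed in every context. The rule $\beta_\lambda$ contracts $(\lambda p.B)W$ whenever $W$ has the shape of $p$, with an arbitrary term $W_x$ in place of each variable $x$. It substitutes $W_x$ for $x$ in $B$. A *numeric step*, or flop, evaluates an operation on numerals. By *call-by-value* we mean left-to-right evaluation of arguments before calls, inside pairs and under $!$, but not under $\lambda$.

The extension $\lambda\mathrm{LL}^{\mathbb V}$ has one more base type $\mathbb V$, whose numerals are the finitely supported real sequences. It has a zero typable in any environment, and operations
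$$\dot+_{\mathbb V}:\mathbb V\,\&\,\mathbb V\multimap\mathbb V,\qquad \dot*_{\mathbb V}:\mathbb R\multimap\mathbb V\multimap\mathbb V,\qquad \mathsf{dot}:\mathbb V\multimap\mathbb V\multimap\mathbb R .$$
Each takes one numeric step. We write $u\cdot v$ for the inner product. Steps of $\dot*$, $\dot*_{\mathbb V}$ and $\mathsf{dot}$ are called *products*.

### 2.2 Programs and Circuits

A *sequence type* is a $\&$-product of base types. A *linear program* is a closed term $M:A_1\multimap\cdots\multimap A_d\multimap B$, where the $A_i$ are sequence types. A *run* is a reduction sequence from $MW_1\cdots W_d$ to its normal form, where the $W_i$ are tuples of numerals. No rule inspects the value of a numeral, so one run serves for all inputs. The *cost* of a run is its number of numeric steps.

A *circuit* is a straight-line program over the components of the arguments, the numerals and the operations. Its *size* is its number of nodes. Circuits describe the programs with non-linear arguments $!A_i$. Indeed, a run of such a program yields a circuit, and a circuit can be written with one definition $\mathtt{let}\ !a=\ !(\cdots)$ per gate and evaluated by value.

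A circuit is *set-multilinear* if it uses only additions and products, and its nodes carry sets of arguments as follows.

- A component of the $i$-th argument carries $\{i\}$, and a constant carries $\emptyset$.
- An addition and its two operands carry the same set.
- A product carries the disjoint union of the sets of its operands.
- The output carries all the arguments.

A set-multilinear formula is directly a linear program. Hence inlining the definitions of a set-multilinear circuit always gives a linearly typable expression.

Our running example is the Gram determinant
$$G_n(u_1,\dots,u_n,v_1,\dots,v_n)=\det(u_i\cdot v_j)_{i,j\le n}.$$
A circuit computes the $n^2$ inner products once and reuses them. A linear program can also store inner products, each together with the vectors it has not consumed:
$$\langle(\mathsf{dot}\,u_1v_1,\ v_2),\ (\mathsf{dot}\,u_1v_2,\ v_1)\rangle:(\mathbb R\otimes\mathbb V)\,\&\,(\mathbb R\otimes\mathbb V).$$
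Such stores can be nested, duplicated and hidden in closures. We need an invariant that survives all these manipulations.

### 2.3 Affine Terms

View a term or a pattern as a tree. Applications and pairs $(\,,)$ are *multiplicative* nodes, and pairs $\langle\,,\rangle$ are *additive* nodes. Two distinct leaves are *concurrent* if their lowest common ancestor is multiplicative. A leaf is *boxed* if it lies under a $!$.

**Definition 1 (Affine term).** A term, not necessarily typable, is *affine* if each of its subterms $\lambda p.B$ satisfies:

1. no linear variable of $p$ has a boxed occurrence in $B$;
2. if two concurrent leaves of $B$ are linear variables $x,y$ of $p$, then $x$ and $y$ are concurrent in $p$, and in particular distinct.

**Lemma 2 (Typing).** *Typable terms are affine.*

After a $\beta_\lambda$-step, each leaf $a$ is a copy of a unique earlier leaf $a^-$.

**Lemma 3 (Reduction).** *Affine terms are closed under reduction. Moreover, in a $\beta_\lambda$-step from an affine term:*

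1. *if $a$ is boxed, then $a^-$ is boxed;*
2. *if $a,b$ are concurrent and $a^-,b^-$ are not boxed, then $a^-,b^-$ are concurrent.*

Sections 3–6 use typing only through Lemma 2. Their bounds therefore survive the addition of weakening, implicit polymorphism or equirecursive types.

## 3 Traces

Fix a reduction sequence $M_0\to M_1\to\cdots$ of affine terms, and a set $I$ of *ports*. Some numerals of $M_0$ are labelled by ports. We require that labelled numerals are not boxed, and that two of them are concurrent exactly when their labels differ. In a run, the ports are the arguments, and the numerals of $W_i$ have label $i$.

From now on, "numeral" means an occurrence of a numeral. Its *support* is a subset of $I$. In $M_0$ the support contains just the label, if there is one. Copies inherit supports, and the result of a numeric step has the union of the supports of its operands. A numeral is *live* if its support is nonempty, and *dead* otherwise. The *parents* of a freshly computed result are its live operands. The parent of any other live numeral is the numeral of the previous term that it copies.

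**Lemma 4 (Supports).** *Live numerals are not boxed. If two live numerals are concurrent, then their supports are disjoint and each parent of one is concurrent with each parent of the other.*

A *trace* $\tau$ selects a set $\tau_t$ of live numerals in each $M_t$. It starts from pairwise concurrent numerals of the last term and proceeds backwards by taking parents. There is one exception: at an addition it chooses one operand, and keeps it if it is live. The *value* of a numeral along $\tau$ is obtained by replacing the unchosen operands by zero. A trace is *complete* if every port labels a numeral of $\tau_0$.

**Lemma 5 (Traces).**

1. *The numerals of $\tau_t$ are pairwise concurrent, and each numeral of $\tau_{t-1}$ is a parent of exactly one of them.*
2. *If $\tau$ is complete, the supports of the numerals of $\tau_t$ partition $I$. The partition changes only at a product with both operands in the trace, which merges two classes.*
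3. *Suppose that a live numeral of the last term is a multilinear function of the arguments in its support. Then it is the sum of its values along the traces that start from it and reach all those ports.*

A set *cuts* a pair of ports if it contains exactly one of them. Let $\mu$ be a perfect matching of $I$. A complete trace *realises $\mu$ with width $D$* if the support of each of its numerals cuts at most $D$ pairs of $\mu$. The *joining step* $g_e$ of a pair $e\in\mu$ is the product that merges the classes of its two ports.

Our hard functions are *matching forms*,
$$F\big((u_p)_{p\in I}\big)=\sum_\mu c_\mu\prod_{\{p,q\}\in\mu}u_p\cdot u_q ,$$
where $\mu$ ranges over the perfect matchings of $I$ and each $u_p$ has type $\mathbb V$.

**Lemma 6 (Realisation).** *Let a run compute the matching form $F$, and let $c_\mu\ne0$. Then some trace realises $\mu$ with width $1$, and all its joining steps are inner products.*

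## 4 Separators

Fix $P\subseteq I$ with $|P|\ge2$. A subset of $P$ is *balanced* if its size lies between $|P|/3$ and $2|P|/3$. We attach one balanced set to each product step, without reference to any trace.

The *weight* of a set $X$ of live numerals is $|\mathrm{supp}(X)\cap P|/|P|$, where $\mathrm{supp}(X)$ is the union of their supports. We call $X$ *heavy* if its weight exceeds $2/3$. The *blocks* of $X$ are its connected components for the relation "not concurrent". We write $X^-$ for the set of parents of members of $X$, where a numeral of $M_0$ is its own parent. Thus $\mathrm{supp}(X^-)=\mathrm{supp}(X)$.

A *list* is a sequence of sets of live numerals of one term, whose union is heavy, such that numerals in different members are concurrent. By Lemma 4, weights add up over the members of a list.

Let $g$ be a product step $M_{t-1}\to M_t$. Its *initial list* lives in $M_{t-1}$. It begins with the two operands, as singletons. It continues with the *siblings*: for each multiplicative node above the redex, from the bottom up, the set of live numerals in the other child of that node. If an operand is dead or the union is not heavy, let $U(g,P)$ be any balanced set. Otherwise repeat the following.

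- If a member $X$ is heavy, continue with the list of blocks of $X^-$, in any fixed order.
- If no member is heavy, take the shortest initial segment of weight at least $1/3$. Let $Y$ be its union if this is not heavy, and its last member otherwise. Return $U(g,P)=\mathrm{supp}(Y)\cap P$.

The procedure stops, because a block in $M_0$ involves a single port. The set returned is balanced.

**Theorem 7 (Separator).** *Let a trace realise $\mu$ with width $D$. Let $E$ be a nonempty set of pairs of $\mu$, all contained in $P$. Then there is $e\in E$ such that $U(g_e,P)$ cuts at most $2D$ pairs of $E$.*

In a circuit, the gate $u_p\cdot u_q$ can serve every matching that contains $\{p,q\}$. In a linear program, an inner product is computed at a position in a term, and the theorem says that some of these positions commit to a partition of the other arguments. The freedom to choose $E$ will let us find one step that is committed at many scales at once.

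## 5 Determinant

The matchings of $G_n$ are $\mu_\sigma=\{\{u_i,v_{\sigma(i)}\}:i\le n\}$, for permutations $\sigma$.

**Lemma 8 (Counting).** *Let $D=o(n)$ and let $n$ be large. For each balanced set $U$ of the $2n$ ports, the fraction of permutations $\sigma$ such that $U$ cuts at most $2D$ pairs of $\mu_\sigma$ is at most $1.88^{-n}$.*

**Theorem 9 (Cost of $G_n$).** *For large $n$, every run of a linear program of $\lambda\mathrm{LL}^{\mathbb V}$ computing $G_n$ performs at least $1.88^n$ inner products.*

In contrast, $G_n$ has a circuit with $n^2$ inner products and $O(n^4)$ scalar additions and multiplications [Ber84]. Laplace expansion with shared minors even gives a set-multilinear circuit with $n^2$ inner products, although it has exponentially many scalar gates. The next section obtains a gap in total cost against set-multilinear circuits.

## 6 Switched Transposition

Think of a square matrix stored twice, once by rows and once by columns. We match the two copies of each entry, after switches have permuted each row and each column.

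Let $L\ge4$, $h=\lfloor\log_2L\rfloor$ and $k=2^h$, so that $L/2<k\le L$. The ports are $u_{x,p}$ and $v_{y,q}$, for $x,y,p,q\in\{0,1\}^L$. There are $d=2\cdot4^L$ of them.

A *cell* is a pair $(x,y)$. A *square* of depth $t$ is the set of cells with given prefixes $x_1\cdots x_t$ and $y_1\cdots y_t$. A square of depth $t<L$ has four children. A *switching* $\omega$ assigns to each square of depth less than $L$ a *switch*, which is a pair of functions $r,s:\{0,1\}^h\to\{0,1\}$.

Write $x[t]=x_{t+1}\cdots x_{t+h}$, padded with zeros if necessary. Given a cell $(x,y)$, let $(r_t,s_t)$ be the switch of the square of depth $t$ containing it. The *pair of the cell* is $\{u_{x,p},v_{y,q}\}$, where
$$p_{t+1}=y_{t+1}\oplus r_t(x[t]),\qquad q_{t+1}=x_{t+1}\oplus s_t(y[t])\qquad(0\le t<L).\tag{1}$$
For fixed $x$, the map $y\mapsto p$ is triangular, hence bijective. The same holds for $x\mapsto q$ with $y$ fixed. So the pairs of the cells form a perfect matching $\mu_\omega$. Define
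$$Q_L=\sum_\omega\ \prod_{\{u,v\}\in\mu_\omega}u\cdot v .$$

Each level of squares makes $2k$ fresh binary choices. The ports of a square depend on only half as many choices of its grandparent as of its parent, and so on geometrically. A circuit can therefore forget old choices.

**Proposition 10 (Circuit for $Q_L$).** *The form $Q_L$ has a set-multilinear circuit of size $O(d^4)$ without constants.*

A linear program cannot forget them. By Theorem 7, some step is committed to $\Omega(k)$ bits at each of $\Omega(L)$ depths.

**Proposition 11 (Many scales).** *There is $c>0$ such that the following holds for large $L$. If, in one reduction sequence, each $\mu_\omega$ is realised with width $L$ by some trace, then these traces have at least $2^{cL^2}$ distinct joining steps.*

**Theorem 12 (Cost of $Q_L$).** *Every run of a linear program of $\lambda\mathrm{LL}^{\mathbb V}$ computing $Q_L$ performs $d^{\Omega(\log d)}$ inner products.*

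## 7 Translation from Circuits to Linear Programs

The two lower bounds are optimal up to the constants in their exponents.

**Theorem 13 (Set-multilinear circuits).** *A scalar-valued set-multilinear circuit of size $s$ with $d\ge2$ arguments has an equivalent linear program of call-by-value cost $s^{O(\log d)}$.*

**Theorem 14 (General circuits).** *Let a circuit of size $s$ compute a map between sequence types that is linear in each of its $d$ arguments. Then a linear program computes the same map with call-by-value cost $O(9^d d^{O(1)}s)$.*

Neither translation introduces $\mathbb V$ if the circuit does not use it. The second needs no restriction on the intermediate results, which may be non-linear and cancel later.

## 8 Skipping Vectors

We now return to the calculus of [GP25], without $\mathbb V$. It already has an infinite-dimensional space, namely $\mathsf{Fn}=\ !\mathbb R\multimap\mathbb R$. A closed term $J:\mathsf{Fn}\multimap\mathbb R$ acts as an integral and defines
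$$u\cdot_Jv=J\big(\lambda!z.\,(u\,!z)\mathbin{\dot*}(v\,!z)\big).$$
We say that a closed term
$$M:\ !(\mathsf{Fn}\multimap\mathbb R)\multimap\mathsf{Fn}\multimap\cdots\multimap\mathsf{Fn}\multimap\mathbb R$$
*computes* a matching form $F$ if, for all closed $J,u_1,\dots,u_d$, the term $M\,!J\,u_1\cdots u_d$ evaluates to $F$ with $\cdot_J$ as inner product.

We measure cost on a quadrature rule with $m=d/2$ nodes and on constant functions:
$$J=\lambda a.\sum_{e=1}^m w_e\mathbin{\dot*}(a\ !x_e),\qquad u_p=\lambda!z.\ t_p\mathbin{\dot*}1 .\tag{2}$$
Here $w_e$, $x_e$ and $t_p$ are numerals. On these inputs an inner product takes $O(d)$ flops. So $G_n$ and $Q_L$ take polynomially many flops when the arguments have type $!\mathsf{Fn}$.

**Theorem 15 (Function types).** *A λLL term of the type above computing $Q_L$ takes $d^{\Omega(\log d)}$ flops on the inputs (2) under call-by-value. One computing $G_n$ takes at least $1.88^n$ flops, for large $n$.*

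For ground types, let $\mathbb R^N$ be the $N$-fold $\&$-product of $\mathbb R$. The map $\mathrm{Tab}_{n,N}$ takes $u_1,\dots,u_n,v_1,\dots,v_n:\mathbb R^N$. It returns the additive tuple, indexed by the permutations $\sigma$, of the tensor tuples $(u_1\cdot v_{\sigma(1)},\dots,u_n\cdot v_{\sigma(n)})$. With non-linear arguments it takes fewer than $2n^2N$ flops.

**Theorem 16 (Ground types).** *For large $n$ and all $N\ge1$, every run of a linear program of λLL computing $\mathrm{Tab}_{n,N}$ takes at least $1.88^nN$ flops.*

For $N\ge n!$ the output is smaller than the input, so this overhead is not caused by the size of the table.

## 9 Conclusion

The table summarises the worst-case cost of linear typing in $\lambda\mathrm{LL}^{\mathbb V}$.

| Circuit of size $s$, with $d$ arguments | Upper bound | Lower bound, with $s=O(d^4)$ |
|---|---|---|
| Set-multilinear | $s^{O(\log d)}$ | $d^{\Omega(\log d)}$ |
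| Computing a multilinear map | $O(9^d d^{O(1)}s)$ | $1.37^d$ |

The lower bounds concern the reduction of terms. An implementation that abandons linear types and memoises results is not subject to them. A type system that keeps such sharing could record the set of arguments on which each value depends, instead of consuming those arguments.

We leave open the exact base of the exponential. We also leave open whether Theorem 12 holds when $\mathbb V$ is replaced by $\mathbb R^N$, with $N$ polynomial in $d$ and scalar flops as the cost.

## References

- [AJ26] A. Akbar Tabatabai, R. Jalali. Proof complexity of linear logics. arXiv:2601.22393, 2026.
- [AKK19] P. Austrin, P. Kaski, K. Kubjas. Tensor network complexity of multilinear maps. ITCS 2019. arXiv:1712.09630.
- [Ber84] S. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Inf. Process. Lett.* 18, 1984.
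- [Gir87] J.-Y. Girard. Linear logic. *Theoret. Comput. Sci.* 50, 1987.
- [GP25] G. Giusti, M. Pagani. JAX Autodiff from a linear logic perspective (extended version). arXiv, October 2025.
- [GS87] Y. Gurevich, S. Shelah. Expected computation time for Hamiltonian path problem. *SIAM J. Comput.* 16, 1987.
- [HLL20] D. Hillerström, S. Lindley, J. Longley. Effects for efficiency: asymptotic speedup with first-class control. ICFP 2020. arXiv:2007.00605.
- [Hya79] L. Hyafil. On the parallel evaluation of multivariate polynomials. *SIAM J. Comput.* 8, 1979.
- [JS82] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.
- [McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- [NW97] N. Nisan, A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* 6, 1997.
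- [Pip97] N. Pippenger. Pure versus impure Lisp. *ACM TOPLAS* 19, 1997.
- [Raz06] R. Raz. Separation of multilinear circuit and formula size. *Theory of Computing* 2, 2006.
- [RPF+23] A. Radul, A. Paszke, R. Frostig, M. Johnson, D. Maclaurin. You only linearize once: tangents transpose to gradients. POPL 2023. arXiv:2204.10923.
- [SS80] E. Shamir, M. Snir. On the depth complexity of formulas. *Math. Systems Theory* 13, 1980.
- [Str73] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.* 264, 1973.
- [TLS22] S. Tavenas, N. Limaye, S. Srinivasan. Set-multilinear and non-commutative formula lower bounds for iterated matrix multiplication. STOC 2022.

# Appendices

## A λLL

*Proof of Lemma 2.* We show by induction on a derivation of $\Gamma\vdash B:A$ that:

- all free variables of $B$ occur in $\Gamma$;
- linear variables of $\Gamma$ are not boxed in $B$;
- linear variables of $\Gamma$ with concurrent occurrences in $B$ either belong to different patterns or are concurrent in their common pattern.

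Promotion has no linear variables in its environment. Application and tensor introduction send each pattern containing a linear variable to one premise only. Additive introduction creates no new concurrent leaves. Tensor elimination joins two patterns by a multiplicative node. In additive elimination, the variables of the discarded component do not occur in $B$. The other rules are immediate.

Applying this to the premise of each abstraction gives Definition 1. ∎

*Proof of Lemma 3.* Let $(\lambda p.B)W$ be the redex. If $x$ is an exponential variable of $p$, then the leaves of $W_x$ are boxed.

(1) A leaf can acquire a new $!$ above it only by being substituted for an occurrence of $x$ that is boxed in $B$. Such an $x$ is exponential, so the leaf was already boxed.

(2) The lowest common ancestor is unchanged if one of $a,b$ lies outside the contractum, if both come from $B$, or if both lie in the same copy of some $W_x$. If one comes from $B$ and the other from $W$, then $a^-$ and $b^-$ meet at the application node of the redex.

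In the remaining case, $a$ and $b$ lie in copies of $W_x$ and $W_y$ substituted for two concurrent occurrences in $B$. The variables $x,y$ are linear, since $a^-,b^-$ are not boxed. Hence they are concurrent in $p$, and $a^-,b^-$ are concurrent in $W$.

It remains to check that the reduct is affine. For an abstraction that is not above the redex, the relative positions of the occurrences of its variables do not change. For an abstraction above the redex, apply (1) and (2) to the step performed in its body. Numeric redexes contain no variables, so they preserve affinity too. ∎

## B Traces

*Proof of Lemma 4.* We use induction on time. For a $\beta_\lambda$-step, the claims on boxes and parents follow from Lemma 3. For a numeric step, a live result has a live, hence unboxed, operand. So the operation is not a non-linear primitive, and the redex is not boxed. The result has the same lowest common ancestor with any outside leaf as its operands had. Finally, the support of a numeral is the union of those of its parents, so disjointness follows from the induction hypothesis. ∎

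*Proof of Lemma 5.* (1) Argue backwards, using Lemma 4 and the fact that the two operands of a product are concurrent. Concurrent leaves are distinct, so two numerals of $\tau_t$ never share a parent.

(2) The support of a numeral of $\tau_t$ contains the labels of its ancestors in $\tau_0$. These sets of labels cover $I$, and the supports are disjoint. Hence each support equals the corresponding set of labels, and the claim follows.

(3) By distributivity, the numeral is the sum of its values along all traces starting from it. Multiply the $i$-th argument by a scalar $\theta_i$. Dead numerals do not change, so the value along a trace is multiplied by the product of the $\theta_i$ over the ports it reaches. Now compare coefficients. ∎

*Proof of Lemma 6.* The run contains finitely many dead vector numerals, and they do not depend on the input. Choose orthonormal vectors $z_e$, for $e\in\mu$, orthogonal to all of them. Set $u_p=z_e$ for $p\in e$. Then $F=c_\mu\ne0$. By Lemma 5, some complete trace gives a nonzero value to the result, hence to each of its numerals.

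We claim that each numeral of this trace is of one of three kinds:

- a scalar whose support cuts no pair;
- a multiple of a dead vector, whose support cuts no pair;
- a multiple of $z_e$, whose support cuts exactly the pair $e$.

Inputs are of the third kind, and dead operands may be counted among the first two. Copies and additions preserve the kind. Multiplying by a scalar preserves the kind of the other operand. If a nonzero inner product has an operand of the third kind, then both operands are of that kind with the same $e$, and their disjoint supports together cut no pair. Any other inner product is clearly of the first kind.

This proves the claim, so the width is $1$. Both operands of a joining step cut a pair, so that step is an inner product. ∎

## C Separators

*Proof of Theorem 7.* Fix the trace $\tau$. A pair of $E$ is *pending* at time $t$ if its ports lie in different classes of the partition given by $\tau_t$. A set $X$ of live numerals of $M_t$ is *aligned* if every numeral of $\tau_t\setminus X$ is concurrent with every member of $X$. We use four facts.

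**(a)** If $X$ is aligned, then $\mathrm{supp}(X)=\mathrm{supp}(X\cap\tau_t)$. Indeed, $\mathrm{supp}(X)$ is disjoint from all the other classes of the partition. In particular, the only pairs of $E$ that it can cut are pending ones.

**(b)** If $X$ is aligned, so is $X^-$. A numeral of $\tau_{t-1}\setminus X^-$ is a parent of a numeral of $\tau_t\setminus X$, and Lemma 4 applies.

**(c)** If the union of a list is aligned, so is any union of its members. The union of the initial list of a joining step contains all the trace numerals of its term, because those outside the redex are concurrent with the operands. It is therefore aligned. By (b), every union of members of a list reached from a joining step is aligned.

**(d)** If $X$ is a nonempty member of such a list, some subterm $N$ contains $X$ and contains no trace numeral outside $X$. This is clear for operands and siblings, and for singleton blocks. For a larger block, let $N$ be the smallest subterm containing it. Both children of $N$ contain members of $X$. Since $X$ is connected, the root of $N$ is additive. Any other numeral in $N$ is thus not concurrent with some member of $X$. By alignment, it is not in the trace.

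Call a joining step $M_{t-1}\to M_t$ of a pair of $E$ *good* if its result lies in a subterm $N$ of $M_t$ with the following property: the trace numerals in $N$ form a heavy set, whose support $S$ meets at most $D$ pairs pending at time $t$.

The last joining step of a pair of $E$ is good, with $N=M_t$. Let $g$ be the **first** good step, with witnesses $t$, $N$ and $S$. We show that $U(g,P)$ cuts at most $2D$ pairs of $E$. These pairs lie in $P$, so intersecting a support with $P$ does not change which of them it cuts.

The members of the initial list of $g$ located at or below the position of $N$ form an initial segment. By (a), its support is $S$, so it is heavy. The step $g$ joins at most $D$ pairs, since each of them is cut by the support of an operand.

*Case 1: no member of the initial list is heavy.* The set $Y$ returned is contained in this segment. By (a) and (c), it cuts only pairs that meet $S$ and are pending at time $t-1$. At most $D$ of these are joined by $g$, and at most $D$ are still pending at time $t$.

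*Case 2: a member $X$ is heavy.* It belongs to the segment, because the remaining members have total weight less than $1/3$. We maintain the following invariant throughout the procedure:

> The support of the current heavy member, at time $t'<t$, meets at most $D$ pairs pending at time $t'$.

The invariant holds at time $t-1$. If $X$ is an operand, it cuts every pending pair that it meets, and the width bound applies. If $X$ is a sibling, it meets no pair joined by $g$, and its support lies in $S$.

Suppose that the invariant holds for $X$ at time $t'$. If the step leading to $M_{t'}$ joins a pair of $E$, then its result is not in $X$. Otherwise, by (a) and (d), that step would be good and earlier than $g$. The result is thus a trace numeral outside $X$, and the pairs just joined do not meet $\mathrm{supp}(X)$.

Hence $\mathrm{supp}(X^-)=\mathrm{supp}(X)$ meets at most $D$ pairs pending at the previous time. The same holds for every union of blocks of $X^-$. This preserves the invariant, and by (a) the set eventually returned cuts at most $D$ pairs of $E$. ∎

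## D Determinant

*Proof of Lemma 8.* Let $A=\{i:u_i\in U\}$ and $B=\{j:v_j\in U\}$. The set $U$ cuts $|\sigma(A)\mathbin{\triangle}B|$ pairs of $\mu_\sigma$. If this is at most $2D$ for some $\sigma$, then $\big||A|-|B|\big|\le2D$, and so
$$n/3-D\le|A|\le2n/3+D .$$
For uniform $\sigma$, the set $\sigma(A)$ is uniform among the sets of size $|A|$. The required fraction is therefore at most
$$\sum_{j\le2D}\binom nj\Big/\binom n{|A|}\le 2^{o(n)}\big(3\cdot2^{-2/3}\big)^{-n},$$
by Stirling's formula. Finally, $3\cdot2^{-2/3}>1.889$. ∎

*Proof of Theorem 9.* Apply Lemma 6 and Theorem 7 with $P=I$ and $E=\mu_\sigma$. Each $\sigma$ has an inner product step $g$ such that $U(g,I)$ cuts at most two pairs of $\mu_\sigma$. By Lemma 8, one step serves at most a fraction $1.88^{-n}$ of the permutations. ∎

## E Switched Transposition

Let $B$ be the square of depth $t$ with prefixes $\xi,\eta$. Write $P_\omega(B)$ for the set of ports in the pairs of its cells. By (1),
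$$P_\omega(B)=\{u_{x,p}: x_{\le t}=\xi,\ p_{\le t}=\varphi(x)\}\cup\{v_{y,q}: y_{\le t}=\eta,\ q_{\le t}=\psi(y)\},$$
where $\varphi(x)_{j+1}=\eta_{j+1}\oplus r_j(x[j])$ and $\psi(y)_{j+1}=\xi_{j+1}\oplus s_j(y[j])$ for $j<t$. We call $(B,\varphi,\psi)$ a *state*. The functions $\varphi,\psi$ depend only on the switches of the strict ancestors of $B$.

*Proof of Proposition 10.* The prefix $\xi$ is fixed, so $\varphi(x)_{j+1}$ depends on at most $\max(0,j+h-t)$ specified bits of $x$. The truth tables of the components of $\varphi$ have total length at most
$$\sum_{j<t}2^{\max(0,\,j+h-t)}\le t+k .$$
The same holds for $\psi$. Hence there are at most $4^t\cdot4^{t+k}$ states of depth $t$.

For each state, consider the product of the inner products of the cells of $B$, summed over all switches of $B$ and its descendants. At depth $L$ this is one inner product. At a smaller depth it is a sum, over the $4^k$ switches of $B$, of the product of the corresponding quantities for the four children. In each summand, the port sets of the children partition that of $B$.

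This recurrence is a set-multilinear circuit for $Q_L$. Its size is $O(\sum_{t\le L}16^t16^k)=O(256^L)=O(d^4)$. ∎

We use McDiarmid's inequality [McD89]. Let $Z$ be a function of independent random variables, such that changing the $i$-th variable changes $Z$ by at most $c_i$. Then $\Pr[Z\le\mathbb EZ-\delta]\le\exp(-2\delta^2/\sum_ic_i^2)$ for all $\delta>0$.

**Lemma 17 (One scale).** *Let $B$ be a square of depth $t\le L-h$, and let $B'$ be a child of $B$. Fix the switches of the strict ancestors of $B$, and a balanced set $U\subseteq P_\omega(B)$. Choose the switches of $B$ and its descendants uniformly and independently. With probability at least $1-e^{-k/81}$, the set $U$ cuts the pairs of more than $|B|/12$ cells of $B\setminus B'$.*

*Proof.* Put $P=P_\omega(B)$. Let $a_x$ be the fraction of the ports $u_{x,p}\in P$ that lie in $U$, and define $b_y$ likewise. Let $a,b$ be their means over the rows and columns of $B$. Then $\gamma=(a+b)/2=|U|/|P|$ lies in $[1/3,2/3]$.

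For a fixed cell $(x,y)$ of $B$, the bits $p_{t+1},\dots,p_L,q_{t+1},\dots,q_L$ in (1) are uniform and independent. Its pair is therefore cut with probability $a_x+b_y-2a_xb_y$. The average of this probability over $B$ is
$$a+b-2ab\ge2\gamma(1-\gamma)\ge4/9 .$$
Let $Z$ be the number of cells of $B\setminus B'$ whose pair is cut, divided by $|B|$. Then $\mathbb EZ\ge4/9-1/4=7/36$.

Consider a bit $r(z)$ of the switch of $B$ or of a descendant. All cells that read this bit have the same word $x[t]$. Sort these bits into $k$ groups according to that word, ignoring bits that are never read. Sort the bits $s(z)$ into $k$ further groups according to $y[t]$.

The $2k$ groups are independent. Each affects at most a fraction $1/k$ of the cells of $B$, since $t+h\le L$. McDiarmid's inequality with $\delta=1/9$ gives $\Pr[Z\le1/12]\le e^{-k/81}$. ∎

*Proof of Proposition 11.* Fix one trace for each $\omega$, and let $T$ be the number of distinct joining steps of these traces. Put $\ell=\lfloor L/2\rfloor$. For large $L$, a square $B$ of depth $t<\ell$ satisfies $t\le L-h$ and $2L\le|B|/24$.

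*Step 1: one cell is committed at many depths.* Fix $\omega$. For a cell $C$, let $g_C$ be the joining step of its pair. Let $B$ be the square of depth $t<\ell$ containing $C$. Call $C$ *committed at depth $t$* if $U(g_C,P_\omega(B))$ cuts the pairs of at most $|B|/12$ cells of $B$.

At least $|B|/24$ cells of $B$ are committed at depth $t$. Otherwise, apply Theorem 7 with $P=P_\omega(B)$ and with $E$ the set of pairs of the uncommitted cells of $B$. We get an uncommitted cell whose separator cuts at most $2L$ pairs of $E$, and fewer than $|B|/24$ other pairs of $B$. That cell is committed, which is a contradiction.

By averaging, some cell is committed at $\ell/24$ or more depths.

*Step 2: a fixed step is rarely so committed.* Fix a step $g$, a cell $C$ and a set $K\subseteq\{0,\dots,\ell-1\}$. Let $B_t$ be the square of depth $t$ containing $C$. For uniform $\omega$, let $\mathcal A_t$ be the event that $U(g,P_\omega(B_t))$ cuts the pairs of at most $|B_t|/12$ cells of $B_t\setminus B_{t+1}$.

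Reveal $\omega$ in stages. Stage $t$ reveals the switch of $B_t$ and those of all squares contained in $B_t\setminus B_{t+1}$. Before stage $t$, the set $P_\omega(B_t)$ is known, and no switch of $B_t$ or its descendants has been revealed. The set $U(g,P_\omega(B_t))$ is then known too, because $U$ does not depend on a trace.

The event $\mathcal A_t$ is decided by the end of stage $t$. By Lemma 17, its probability given the earlier stages is at most $e^{-k/81}$. Hence
$$\Pr\Big[\bigcap_{t\in K}\mathcal A_t\Big]\le e^{-k|K|/81}.$$

*Step 3: counting.* By Step 1, each $\omega$ lies in such an intersection, for one of the $T$ steps $g$, one of the $4^L$ cells, and some $K$ with $|K|\ge\ell/24$. Therefore
$$1\le T\cdot4^L\cdot2^L\cdot e^{-k\ell/1944}.$$
Since $k>L/2$, we obtain $T\ge2^{\Omega(L^2)}$. ∎

*Proof of Theorem 12.* Each $\mu_\omega$ has a positive coefficient in $Q_L$. Apply Lemma 6 and Proposition 11, and recall that $\log_2d=2L+1$. ∎

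## F Translation

*Proof of Theorem 13.* Represent each vector gate by its scalar coefficients on the vector inputs and constants. This gives a set-multilinear scalar circuit of size $O(s^3)$. Its inputs are scalar components and inner products of vector inputs or constants, and each carries at most two arguments. It suffices to turn such a circuit into a set-multilinear formula. We follow [Hya79].

Let $F$ be computed by such a circuit, of size $s'$. If $d\le2$, expand $F$ into $O(s'^2)$ monomials. If $d\ge3$, descend from the output, always to an operand with a largest set. We reach a node $g$ carrying between $d/3$ and $2d/3$ arguments.

At each product, at most one operand depends on $g$. So $F=gh+F'$, where $F'$ is obtained by setting $g$ to zero and $h$ is the derivative with respect to $g$. Forward differentiation gives a set-multilinear circuit of size at most $2s'$ for $h$, on the complementary arguments. After zeros are propagated, $F'$ either vanishes or has a smaller set-multilinear circuit.

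Repeating this, we write $F$ as a sum of at most $s'$ products $gh$. Each factor has at most $2d/3$ arguments and a circuit of size at most $2s'$. The formula size thus satisfies
$$\Phi(s',d)\le s'\big(2\Phi(2s',\lfloor2d/3\rfloor)+2\big).$$
This gives $(s'd)^{O(\log d)}$, which is $s^{O(\log d)}$ because $d\le s$. ∎

*Proof of Theorem 14.* Replace each argument $u_i$ by $\theta_iu_i$. For a node $z$ and $S\subseteq\{1,\dots,d\}$, let $z_S$ be its derivative at $\theta=0$, taken once in each $\theta_i$ with $i\in S$. The values $z_\emptyset$ are constants. By multilinearity, each output $z$ of the original circuit equals $z_{\{1,\dots,d\}}$.

Replace each non-linear primitive by its Taylor polynomial of degree $d$, at the values its operands take for $\theta=0$. This preserves all $z_S$. Since arities are bounded, it gives a circuit of size $s'=O(d^{O(1)}s)$ with only additions and products. For $S\ne\emptyset$,
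$$(x+y)_S=x_S+y_S,\qquad(xy)_S=x_\emptyset y_S+x_Sy_\emptyset+\sum_{(A,B)}x_Ay_B ,\tag{3}$$
where $(A,B)$ ranges over the ordered partitions of $S$ into two nonempty sets.

Let $H$ be the sequence type with one component per node, and put $Z_S=\langle z_S\rangle_z$. Define $\Lambda:H\multimap H$ by updating the components of a tuple $a$ in topological order. At $z=x+y$ it adds $a_x+a_y$ to $a_z$. At $z=xy$ it adds $x_\emptyset a_y+a_xy_\emptyset$ to $a_z$.

Define $\mathsf B:H\multimap H\multimap H$ as follows. Given $a$ and $b$, it forms the additive tuple with $a_xb_y$ at each product node $z=xy$ and zero elsewhere, and then applies $\Lambda$. Both terms are linearly typed and cost $O(s')$.

By (3), $Z_{\{i\}}$ is obtained by applying $\Lambda$ to $u_i$ padded with zeros. For $|S|\ge2$,
$$Z_S=\sum_{(A,B)}\mathsf B\,Z_A\,Z_B .$$
Hence $Z_{\{1,\dots,d\}}=\mathsf{Tree}(Z_{\{1\}},\dots,Z_{\{d\}})$. Here $\mathsf{Tree}(a_1,\dots,a_d)$ is the sum, over all ordered binary trees with leaves labelled bijectively by $a_1,\dots,a_d$, of the value obtained by reading each internal node as $\mathsf B$.

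For $d=1$, $\mathsf{Tree}$ is the identity. For $d\ge2$, each tree has a unique lowest node with more than $d/2$ leaves. Classifying trees by the leaf sets of the two children of this node gives
$$\mathsf{Tree}(a_1,\dots,a_d)=\sum_{(A,B)}\mathsf{Tree}\big(\mathsf B\ \mathsf{Tree}(a_A)\ \mathsf{Tree}(a_B),\ (a_i)_{i\notin A\cup B}\big).\tag{4}$$
Here $A,B$ range over the disjoint sets with $|A|,|B|\le d/2<|A|+|B|$.

Each summand of (4) uses each $a_i$ exactly once. So (4) defines a linearly typed term, with the sums formed by additive pairs. Each recursive call has at most $\lceil d/2\rceil$ arguments. The maximal call-by-value cost $\kappa(d)$ for at most $d$ arguments satisfies
$$\kappa(1)=0,\qquad\kappa(d)\le3^d\big(3\kappa(\lceil d/2\rceil)+O(s')\big).$$
There are $O(\log d)$ levels, and their arities sum to at most $2d+O(\log d)$. Thus $\kappa(d)=O(9^dd^{O(1)}s')$. Computing the $Z_{\{i\}}$ costs $O(ds')$, and projecting the outputs costs nothing. ∎

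## G Skipping Vectors

*Proof of Theorem 15.* Let $M$ compute a matching form $F$ with $T$ flops on the inputs (2). Label $t_p$ by the port $p$. These numerals are unboxed and pairwise concurrent, so Sections 3 and 4 apply.

Generalise the inputs to $u_p=\lambda!z.\,t_p\mathbin{\dot*}\phi_p(z)$, where $\phi_p$ is a polynomial. This is a closed λLL term. Under call-by-value, $\phi_p$ is evaluated only at numerals that were received under $!$, and these are dead. We treat each such evaluation as one uncounted step on dead numerals. The shape of the reduction sequence is then independent of the $w_e$, $x_e$, $t_p$ and $\phi_p$.

A *call of index $e$* is the evaluation of the subterm $a\ !x_e$ in an instance of the body of $J$. It occupies an interval of time, during which all steps occur inside that subterm. It ends with a numeral, which is then multiplied by $w_e$. Two calls are either nested or disjoint.

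Let $D$ be the maximal nesting depth of calls. The $m$ calls of one instance of $J$ have the same shape, and each is followed by a flop. Therefore
$$T\ge m^D .\tag{5}$$

**Claim.** If $c_\mu\ne0$, some trace realises $\mu$ with width $\max(D,1)$.

Identify the $m$ indices with the pairs of $\mu$, and let $e(p)$ be the pair containing $p$. Set $t_p=1$ and $w_e=\varepsilon$. A *query* is an evaluation of some $\phi_p$ at a point $z$. The answer to a query is used only in a product with the live numeral $t_p$. Hence the dead numeral $z$ does not depend on the polynomials, and it is a smooth function $z(\varepsilon,x)$.

A numeral $x_e$ enters the computation only at the start of a call of index $e$. Its influence leaves that call only through the result, which is multiplied by $\varepsilon$. So $z(0,x)$ depends only on the $x_e$ for which a call of index $e$ is in progress.

For any other index $f$, the equation $z(0,x)=x_f$ defines a null set of points $x$. There are finitely many queries. We can thus fix distinct $x_1,\dots,x_m$ such that, for every query,
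$$z(0,x)=x_e\quad\text{only if a call of index $e$ is in progress.}\tag{6}$$

By Hermite interpolation, choose $\phi_p$ with $\phi_p(x_{e(p)})=1$ and with a zero of multiplicity at least $m+1$ at every other point among the $x_f$ and the $z(0,x)$. For $p\ne q$, the product $u_p\cdot_Ju_q$ is then $\varepsilon$ if $\{p,q\}\in\mu$, and zero otherwise. So $F=c_\mu\varepsilon^m$.

The result is multilinear in the $t_p$. By Lemma 5, some complete trace has a value that is not $O(\varepsilon^{m+1})$ as $\varepsilon\to0$. This value is a product of dead numerals, each of which is smooth in $\varepsilon$.

In this trace, the first numeric step involving $t_p$ multiplies it by the answer to a query. That query must have $z(0,x)=x_{e(p)}$, since otherwise the answer is $O(\varepsilon^{m+1})$. By (6), the step occurs during a call of index $e(p)$.

If a numeric step of the trace occurs during a call, then the result of that call is in the trace. Each such call therefore contributes its own factor $\varepsilon$ to the value. So there are at most $m$ such calls. Since every index occurs among them, there is exactly one for each pair $e$.

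Both ports of $e$ take part in their first numeric steps during this call, and they are in the same class when it ends. Thus the result of a numeric step of the trace can cut $e$ only if this call is in progress. At most $D$ calls are in progress at once. Every other numeral of the trace is a copy of such a result or of some $t_p$. This proves the claim.

For $Q_L$ we have $m=4^L$. Either $T\ge2^{L^2}$, or (5) gives $D\le L/2$ and Proposition 11 applies.

For $G_n$ we have $m=n$. Either $T\ge2^n$, or (5) gives $D\le n/\log_2n$. In the second case, Theorem 7 and Lemma 8 give at least $1.88^n$ joining steps, as in the proof of Theorem 9. ∎

*Proof of Theorem 16.* Fix a run and a permutation $\sigma$. The $n$ numerals in component $\sigma$ of the output are pairwise concurrent. The support of the $i$-th contains $\{u_i,v_{\sigma(i)}\}$, so by disjointness it equals this pair.

By Lemma 5, $u_i\cdot v_{\sigma(i)}$ is the sum of the values of the traces from this numeral that reach both ports. Group these traces by the product step at which the two ports meet. The two operands of that step have singleton supports, and every later factor is dead. So each group contributes a constant, times a linear form in $u_i$, times a linear form in $v_{\sigma(i)}$. The inner product on $\mathbb R^N$ has rank $N$. Hence the set $\mathcal G_i$ of these product steps has at least $N$ elements.

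Any choice of one step from each $\mathcal G_i$ occurs as the family of joining steps of a trace realising $\mu_\sigma$ with width $1$: take the union of the $n$ corresponding traces. By Theorem 7, one of the chosen steps $g$ has a separator $U(g,I)$ that cuts at most two pairs of $\mu_\sigma$.

Since this holds for every choice, there is an $i$ such that all the steps of $\mathcal G_i$ have this property. Each permutation is thus served by at least $N$ steps. By Lemma 8, each step serves at most a fraction $1.88^{-n}$ of the permutations. The run therefore has at least $1.88^nN$ steps. ∎
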